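# The Sample Complexity and Regret of Contextual Decision Making with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic contextual decision making. Contexts are i.i.d., the feedback at each context comes from an arbitrary member of a known convex model class $\mathcal M$, and the learner competes with a policy class $\Pi$. Erez et al. (2026) bounded the sample complexity of this problem by the decision-estimation coefficient (DEC) of $\mathcal M$, using exponential weights over all of $\Pi$. We show that an empirical risk minimization (ERM) oracle suffices, for every convex $\mathcal M$. With polynomially many oracle calls and unlabeled contexts, we find an $\varepsilon$-optimal policy in
$$\widetilde O\Big(\Big(\frac{\gamma}{\varepsilon}+\frac1{\varepsilon^2}\Big)\log\frac{|\Pi|}{\delta}\Big)$$
rounds, where $\gamma$ is any scale at which the DEC is at most $\varepsilon/2$. The same reduction attains the DEC rate for regret.

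We also prove, for every convex $\mathcal M$, that the DEC terms in both bounds are necessary up to logarithmic factors. This includes the factor $\log|\Pi|$, and holds with unlimited computation and a known context distribution.

The algorithm follows a perturbed leader, but postpones every action on which the leader is less stable than exponential weights. After logarithmically many passes, what remains is a contextual bandit with logarithmically many arms.

## 1 Introduction

Reductions to supervised learning are the main way to make contextual bandits tractable for large policy classes. With $K$ actions and i.i.d. data, an ERM oracle suffices for the optimal regret $\widetilde O(\sqrt{KT\log|\Pi|})$, with no assumption on how rewards depend on contexts (Dudík et al., 2011; Agarwal et al., 2014).

Many problems have more structure. Rewards may be sparse, linear or Lipschitz in the action, and an action may reveal more than its own reward. Foster et al. (2021) describe such structure by a class $\mathcal M$ of observation models, and measure its difficulty by the DEC. Erez et al. (2026) showed that, for convex $\mathcal M$, the DEC of a single context controls the sample complexity of competing with any finite policy class. For $s$-sparse rewards this gave the rate $\widetilde O((s/\varepsilon^2+K/\varepsilon)\log(|\Pi|/\delta))$.

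Their general theorem leaves two questions open. The first is computational: both of their algorithms keep a weight for every policy. Existing ERM-based algorithms rely on importance-weighted estimators designed for a specific kind of feedback, and exponential weights cannot in general be simulated with an ERM oracle (Hazan and Koren, 2016). The second question is whether the bound is tight beyond the sparse example, including its dependence on $\log|\Pi|$.

We answer the first question for learners that can draw unlabeled contexts, and the second for all learners. The DEC determines the minimax rate of every convex class, up to logarithmic factors and an additive term of the full-information order. An ERM oracle attains this rate.

### 1.1 Summary of contributions

Write $N=|\Pi|$. Let $\mathsf{pdec}_\gamma$ and $\mathsf{rdec}_\gamma$ be the PAC and regret versions of the offset DEC, and let $\gamma(\varepsilon)$ be the least $\gamma\ge1$ with $\mathsf{pdec}_\gamma\le\varepsilon$.

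- **Sample complexity (Theorem 2).** For every convex $\mathcal M$, an oracle-efficient algorithm finds an $\varepsilon$-optimal policy with probability $1-\delta$ in
$$\widetilde O\Big(\Big(\frac{\gamma(\varepsilon/2)}{\varepsilon}+\frac1{\varepsilon^2}\Big)\log\frac N\delta\Big)$$
rounds. The number of actions enters this bound only through the DEC.

- **Regret (Theorem 4).** For every convex $\mathcal M$ and every $\gamma\ge1$, an oracle-efficient algorithm has, with probability $1-\delta$, regret
$$2T\,\mathsf{rdec}_\gamma+\widetilde O\Big(\gamma\log\frac N\delta+\sqrt{T\log\frac N\delta}\Big).$$

- **Lower bounds (Theorem 5).** For every convex $\mathcal M$ and every $N$ above a polynomial threshold, there are classes of at most $N$ policies that require
$$\widetilde\Omega\Big(\frac{\gamma(32\varepsilon)}{\varepsilon}\log N\Big)\ \text{ rounds}\qquad\text{and}\qquad \widetilde\Omega\big(\min\{T\,\mathsf{rdec}_\gamma,\ \gamma\log N\}\big)\ \text{ regret}.$$
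The first bound assumes $\delta\le\varepsilon$ and $\gamma(32\varepsilon)>1$.

The additive terms $\varepsilon^{-2}\log N$ and $\sqrt{T\log N}$ are absorbed whenever the DEC is $\Omega(1/\gamma)$. This already holds for a two-armed Bernoulli bandit.

Unlike Erez et al. (2026), we use polynomially many unlabeled contexts, which are not counted as rounds. The lower bounds show that they do not improve the minimax rate. Whether an oracle-efficient learner can do without them remains open. Our running time is polynomial in $K$, and we have not tried to reduce the degree of the polynomial.

### 1.2 Technical overview

**The role of exponential weights.** A bound on the DEC gives a *local solver*. Given weights $\omega$ on the actions, it returns an exploration distribution and an optimistic estimate of the advantage of each action. The bias and variance of this estimate are controlled only on average under $\omega$. Exponential weights can use such an estimate because its sensitivity to an action is proportional to the probability of that action. A perturbed leader lacks this property.

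**Stability on average.** We perturb the policies with a Poisson process on context-action pairs, with jumps of all dyadic sizes. The resulting leader is as stable as exponential weights *on average over pairs*. This alone is not enough, since the estimate may put its variance exactly on the unstable pairs.

**Postponing unstable actions.** The learner can find the unstable actions at the current context with oracle calls. It withholds them from the solver and passes them to a later stage, whose perturbation is concentrated on them. In stage $j$, a policy is charged $\lambda_j$ when its action arrives from the previous stage, and is credited $2\lambda_j$ when the action is postponed again. Average stability lets the learner afford these terms. Taking $\lambda_{j+1}=2\lambda_j$ makes them telescope. After $O(\log T)$ stages the credit equals the largest possible reward, so the remaining actions can be dropped.

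**Combining the stages.** Each stage competes with a policy only where it handled that policy's action. Together, the stages give a menu of $O(\log T)$ randomized actions at each context, and a map from actions to menu items that loses little for the best policy. Uniform exploration of the menu and one more ERM call complete the algorithm.

### 1.3 Related work

**The DEC framework.** Exploration-by-optimization is due to Lattimore and Szepesvári (2020) and Lattimore and György (2021). Foster et al. (2022) related it to the DEC of convex classes, and Theorem 1 below is a bounded variant of their lemma. Applying it separately at each context comes from Erez et al. (2026), whose second algorithm also suggested our two-phase design. Without contexts the offset DEC is not tight in general (Foster et al., 2023). General reductions to regression are known (Foster and Rakhlin, 2020; Foster et al., 2021; Qin and Zhang, 2026), but they need a class that correctly describes how the model depends on the context.

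**Reductions to classification.** Beyond the $K$-armed case, ERM-based algorithms exist for semi-bandits (Krishnamurthy et al., 2016), for first-order regret (Marinov, 2027), and for sparse rewards with a large additive polynomial in $K$ (Erez et al., 2024; Erez and Koren, 2025). We know of no earlier reduction for general observation models.

**Perturbed leaders.** Rakhlin and Sridharan (2016) used random playouts on unlabeled contexts, and Haghtalab et al. (2022) used a Poisson number of them. Buzaglo and Hazan (2026) bound the frequency of near-ties by the complexity of the class, for binary prediction with full information. Banihashem and Hajiaghayi (2026) use Poisson playouts to obtain near-optimal regret for $K$-armed bandits with obliviously chosen losses, under the same access to contexts as ours. Lemma 1 belongs to this line of work.

**Specialists and lists.** Postponed actions resemble sleeping experts (Freund et al., 1997) and frozen arms (Lykouris et al., 2018). Menus and shrinking lists appear in multiclass learning (Cohen et al., 2025; Hanneke et al., 2026). Those lists hold plausible labels, whereas ours hold the actions on which the learner is unstable.

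## 2 Problem setup

**Contextual decision making.** Let $\mathcal A$ be a set of $K\ge2$ actions, $\mathcal O$ a finite observation space, and $R:\mathcal O\to[0,1]$ a reward function. A *model* is a map $M:\mathcal A\to\Delta(\mathcal O)$. Its mean rewards are $f^M(a)=\mathbb E_{o\sim M(a)}R(o)$, extended linearly to $\Delta(\mathcal A)$. The learner knows a compact convex class $\mathcal M$ of models.

An environment consists of a distribution $\rho$ on contexts and an arbitrary measurable assignment $x\mapsto M_x\in\mathcal M$. In round $t$ the learner sees $x_t\sim\rho$, chooses $a_t$, and observes $o_t\sim M_{x_t}(a_t)$. Write $f_x=f^{M_x}$, and $V(\pi)=\mathbb E_{x\sim\rho}f_x(\pi(x))$ for a possibly randomized policy $\pi$.

Let $\Pi$ be a class of $N\ge2$ deterministic policies, with best member $\pi^\star$ and $V^\star=V(\pi^\star)$. A randomized policy is *$\varepsilon$-optimal* if its value is at least $V^\star-\varepsilon$. The *regret* is $\mathrm{Reg}_T=TV^\star-\sum_{t\le T}R(o_t)$.

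**The DEC.** With $D_{\rm H}^2(P,Q)=\frac12\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, define
$$\mathsf{pdec}_\gamma=\max_{\bar M\in\mathcal M}\ \min_{p,q\in\Delta(\mathcal A)}\ \max_{M\in\mathcal M}\Big\{\max_{c\in\mathcal A} f^M(c)-f^M(p)-\gamma\,\mathbb E_{a\sim q}D_{\rm H}^2\big(M(a),\bar M(a)\big)\Big\}.$$
The coefficient $\mathsf{rdec}_\gamma$ is defined in the same way with the constraint $q=p$. Both are nonnegative, continuous and nonincreasing in $\gamma$.

**Oracles.** A *score* is a function $S(\pi)=\sum_i r_i\mathbf 1\{\pi(x_i)=a_i\}$, stored as a finite list of triples $(x_i,a_i,r_i)$ with real weights $r_i$. The ERM oracle returns a maximizer of a given score over $\Pi$. The learner may also draw unlabeled contexts from $\rho$.

An algorithm is *oracle-efficient* if its expected running time is polynomial in $K$, $T$ and $\log(1/\delta)$. An ERM call, a policy evaluation, an unlabeled context and a call to the solver of Section 3 each count as one step.

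## 3 Local solvers via the DEC framework

The algorithm uses $\mathcal M$ only through the following subroutine, which involves neither contexts nor policies.

**Definition 1.** Let $\gamma\ge1$ and $\Gamma\ge0$. A *$(\gamma,\Gamma)$-solver* receives $\omega\in\Delta(\mathcal A)$. It returns $p,q\in\Delta(\mathcal A)$ and vectors $z^{a,o}\in[-1,1]^{\mathcal A}$ such that
$$f^M(c)-f^M(p)\le\Gamma+\gamma\,\mathbb E_{a\sim q,\,o\sim M(a)}\,z^{a,o}(c)\qquad\text{for all }M\in\mathcal M,\ c\in\mathcal A,\tag{1}$$
$$\sum_c\omega(c)\Big(z^{a,o}(c)+\tfrac12z^{a,o}(c)^2\Big)\le0\qquad\text{for all }a\in\mathcal A,\ o\in\mathcal O.\tag{2}$$
The solver is *on-policy* if it always returns $q=p$.

**Theorem 1.** *For every $\gamma\ge1$ there is a $(4\gamma,\mathsf{pdec}_\gamma)$-solver and an on-policy $(4\gamma,\mathsf{rdec}_\gamma)$-solver.*

The proof is in Appendix B. It exhibits the solver as a convex program in $O(K^2|\mathcal O|)$ variables, whose objective is evaluated by $K$ linear optimizations over $\mathcal M$. Any optimization error is added to $\Gamma$.

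**Example: sparse rewards.** Suppose $\sum_a\mathbb E_{o\sim M(a)}R(o)^2\le s$ for all $M\in\mathcal M$, and let $\gamma\ge4K$. Take $p=\omega$, $q=\frac\omega2+\frac1{2K}$, and
$$y(c)=\frac{R(o)\mathbf 1\{c=a\}}{\gamma\,q(a)}\in[0,\tfrac12],\qquad z^{a,o}=y-\langle\omega,y\rangle-\langle\omega,y^2\rangle .$$
Then $\langle\omega,z\rangle=-\langle\omega,y^2\rangle$ and $\langle\omega,z^2\rangle\le2\langle\omega,y^2\rangle$, which gives (2). Since $\gamma\,\mathbb E y=f^M$ and $\gamma\,\mathbb E\langle\omega,y^2\rangle\le2s/\gamma$, condition (1) holds with $\Gamma=2s/\gamma$.

## 4 Oracle-efficient upper bound via postponement

Fix a $(\gamma,\Gamma)$-solver. The algorithm has two phases:

1. Build a menu of $J=\lceil\log_2T\rceil$ randomized actions per context, one in each stage.
2. Explore the menu uniformly and select a policy by ERM.

A stage has a length $n\ge2$, a price $\lambda\in(0,\frac12]$, and a distribution $\mathcal P$ on triples $(x,b,A)$. Here $x\sim\rho$. The baseline action $b$ and the list $A\subseteq\mathcal A$ are generated from $x$ by the learner. The baseline matters only for regret.

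**The perturbation.** Let $U=\{4,2,1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, and set
$$L=|U|,\qquad\kappa=\frac\lambda\gamma,\qquad\eta=\frac1{4096L},\qquad\nu=\frac{\kappa n}{4L\eta},\qquad\nu_u^+=\frac\nu{u^2},\qquad\nu_u^-=e^{\eta u}\nu_u^+ .$$
For each $u\in U$ and each sign, draw $\mathrm{Poisson}(K\nu_u^\pm)$ independent triples from $\mathcal P$, each with an independent uniform action $a$. Whenever $a\in A$, keep the point $(x,a,\pm u)$. The kept points define a random score $Z$.

**Probability and sensitivity.** Given a score $S$ and a context $x$, let
$$m_a=\max\{S(\pi)+Z(\pi):\pi\in\Pi,\ \pi(x)=a\},\qquad \Delta_a=m_a-\max_{c\ne a}m_c,$$
with $\max\emptyset=-\infty$. Each $m_a$ is found by one ERM call that puts a large extra weight on $(x,a)$. Let $\hat a$ be the first maximizer of $m_a$, and define
$$w(a)=\Pr_Z[\hat a=a],\qquad\Lambda(a)=\sum_{u\in U}\frac1u\Pr_Z\big[|\Delta_a|<u\big].\tag{3}$$

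> **Algorithm 1: one stage.** Parameters: $n,\lambda,\mathcal P,\delta$.
>
> Set $S_1=0$ and $H_1^0=H_1^1=0$. For $t=1,\dots,n$:
>
> 1. Draw and store $B=\lceil8K^2n^4\log(4Kn/\delta)\rceil$ independent copies of $Z$. They define the *rule* $\phi_t$, which acts on any triple $(x,b,A)$ as follows.
>    - Compute the empirical versions $\hat w,\hat\Lambda$ of (3) for $S_t$ and $x$.
>    - Postpone the actions in $A'=\{a\in A:\hat w(a)<256\hat\Lambda(a)\}$.
>    - Let $v^0$ be the point mass at $b$, and let $v^1(a)=\hat w(a)\mathbf 1\{a\in A\setminus A'\}$.
>    - Obtain $(p,q,z)$ from the solver on $\omega\propto e^{H_t^0/16}v^0+e^{H_t^1/16}v^1$.
> 2. Observe $x_t$, generate $(b_t,A_t)$, and apply $\phi_t$, marking its outputs with the index $t$. Play $a_t\sim q_t$, observe $o_t$, and put $z_t=z^{a_t,o_t}$.
> 3. Let $e_t(a)=2\cdot\mathbf 1\{a\in A_t'\}-\frac12\mathbf 1\{a\in A_t\}$ and
> $$\xi_t(a)=\big(z_t(a)+\tfrac14z_t(a)^2\big)\mathbf 1\{a\in A_t\setminus A_t'\}+\kappa\,e_t(a).$$
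> 4. Set $S_{t+1}(\pi)=S_t(\pi)+\xi_t(\pi(x_t))$. For $i\in\{0,1\}$, set $H_{t+1}^i=H_t^i+h_t^i$, where $h_t^i=\langle v_t^i,\,z_t+\frac38z_t^2\rangle$.
>
> Return $\phi_1,\dots,\phi_n$.

**From stages to a menu.** Fix a baseline policy $\pi^{\rm base}$. To *unroll* a context $x$, draw $b\sim\pi^{\rm base}(x)$ and set $A_1=\mathcal A$. For each completed stage $j$ in order, apply an independent, uniformly random rule of that stage to $(x,b,A_j)$. Call its postponed list $A_{j+1}$, and call its distribution $p$ the menu item $p_j$. After $J$ stages, define $\sigma(a)=j$ for $a\in A_j\setminus A_{j+1}$, and $\sigma(a)=1$ for $a\in A_{J+1}$.

> **Algorithm 2: learning through a menu.** Parameters: $n,J,\pi^{\rm base},\delta$.
>
> *Phase I.* For $j=1,\dots,J$, run Algorithm 1 with price $\lambda_j=2^{j-J-1}$, confidence $\delta/(10J)$, and $\mathcal P$ equal to the law of $(x,b,A_j)$.
>
> *Phase II.* For $i=1,\dots,nJ$: unroll the observed context $x_i$ to get a menu and a map $\sigma_i$, draw $j_i\in[J]$ uniformly, play an action from menu item $j_i$, and observe $o_i$. With one ERM call, compute
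> $$\hat\pi\in\arg\max_{\pi\in\Pi}\ \sum_iR(o_i)\,\mathbf 1\{\sigma_i(\pi(x_i))=j_i\}.$$
> Return the policy $\pi^{\rm out}$ that unrolls $x$ and draws an action from $p_{\sigma(\hat\pi(x))}$.

**Theorem 2.** *Let $T\ge2$ and $\ell=\log(NT/\delta)$. Run Algorithm 2 with a $(\gamma,\Gamma)$-solver, a constant baseline, $J=\lceil\log_2T\rceil$ and $n=\lfloor T/(2J)\rfloor$. It is oracle-efficient, uses at most $T$ rounds, and with probability at least $1-\delta$,*
$$V^\star-V(\pi^{\rm out})\le\Gamma+O\bigg(\frac{\gamma\,\ell\log^3T}{T}+\sqrt{\frac{\ell\log T}T}\bigg).$$

If $n<2$, any policy satisfies this bound. Combining Theorems 1 and 2 gives the sample complexity.

**Corollary 1.** *For every convex $\mathcal M$, an oracle-efficient algorithm finds an $\varepsilon$-optimal policy with probability $1-\delta$ in $\widetilde O\big((\gamma(\varepsilon/2)/\varepsilon+1/\varepsilon^2)\log(N/\delta)\big)$ rounds.*

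For example, the explicit solver of Section 3 with $\gamma=4\max\{K,s/\varepsilon\}$ gives the sparse rate of Erez et al. (2026).

The main step in proving Theorem 2 is the guarantee for one stage.

**Theorem 3.** *Fix $\pi\in\Pi$. With probability at least $1-5\delta$, the rules returned by Algorithm 1 have the following property. Let $(x,b,A)\sim\mathcal P$, and let $(A',p)$ come from a uniformly random rule. Then*
$$\mathbb E\Big[\mathbf 1\{\pi(x)\in A\setminus A'\}\big(f_x(\pi(x))-f_x(p)-\Gamma\big)\Big]\le\lambda\Pr[\pi(x)\in A]-2\lambda\Pr[\pi(x)\in A']+\mathrm{err},\tag{4}$$
*where $\mathrm{err}=O\big(\gamma L\log(N/\delta)/n+\lambda\sqrt{\log(1/\delta)/n}\big)$. Moreover,*
$$\mathbb E\big[f_x(b)-f_x(p)\big]\le\Gamma+O\big(\gamma\log(2/\delta)/n\big).\tag{5}$$

*Proof sketch.* Consider the potential $\Phi(S)=\mathbb E_Z\max_\pi\{S(\pi)+Z(\pi)\}$. An update $\xi$ raises it by about $\langle w,\xi\rangle+8\langle\Lambda,\xi^2\rangle$ at most. On actions that are not postponed, $\Lambda$ is a small multiple of $w$, so (2) pays for both terms. On postponed actions $w\lesssim\Lambda$, so the credits cost $O(\kappa\sum_{a\in A}\Lambda(a))$. On average over contexts, $\sum_{a\in A}\Lambda(a)$ is a small multiple of $\sum_{a\in A}w(a)$, up to an additive $O(L\log N/(\kappa n))$. The charge $\kappa/2$ on listed actions therefore pays for the credits. This keeps the score of $\pi$ small, and (1) turns that into (4).

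Full proofs of Theorems 2 and 3 are in Appendix C.

## Appendix A. Extension to regret minimization

With an on-policy solver, (5) says that Algorithm 2 earns nearly as much as its baseline while it learns. We run it in epochs of doubling length, and use each output as the next baseline.

**Theorem 4.** *Let $T\ge2$ and $\ell=\log(NT/\delta)$. Given an on-policy $(\gamma,\Gamma)$-solver, there is an oracle-efficient algorithm such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le2\Gamma T+O\big(\gamma\,\ell\log^4T+\sqrt{T\ell\log T}\big).$$

By Theorem 1, any bound on $\mathsf{rdec}_\gamma$ for a convex class now gives an ERM-based algorithm. Two examples come from Foster et al. (2021, Section 6).

- Mean rewards that are linear in $d$-dimensional action features have $\mathsf{rdec}_\gamma=O(d/\gamma)$. The regret is $\widetilde O(\sqrt{dT\ell})$.
- Lipschitz mean rewards on actions in $[0,1]^d$ have $\mathsf{rdec}_\gamma=O_d(\gamma^{-1/(d+1)})$. The regret is $\widetilde O_d(T^{(d+1)/(d+2)}\ell^{1/(d+2)})$.

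*Proof.* Let $J=\lceil\log_2T\rceil$ and $n_k=\lfloor2^{k-J-1}T/(2J)\rfloor$ for $k=1,\dots,J$. Skip the epochs with $n_k<2$. In every other epoch, run Algorithm 2 with parameters $n_k$, $J$ and confidence $\delta/(2J)$. The first baseline is a constant policy. This uses at most $T$ rounds and leaves $O(J^2)$ rounds, which are played arbitrarily.

Put $\mathcal E(n)=\gamma\ell\log^2T/n+\sqrt{\ell/n}$. The proof of Theorem 2 shows that, with probability at least $1-\delta/2$, the output of every epoch $k$ is $(\Gamma+O(\mathcal E(n_k)))$-optimal and (5) holds in every stage.

On this event, the baseline of epoch $k$ is also $(\Gamma+O(\mathcal E(n_k)))$-optimal. In the first executed epoch this is trivial, since $n_k\le3$. In later epochs it follows from $n_k\le3n_{k-1}$.

Since $q=p$, the conditional expected rewards in stage $j$ sum to $n_k\,\mathbb Ef_x(p_j)$. Those in Phase II sum to $n_k\sum_j\mathbb Ef_x(p_j)$. By (5), each $\mathbb Ef_x(p_j)$ is at least $V^\star-2\Gamma-O(\mathcal E(n_k))$. So the conditional expected regrets of all rounds sum to at most
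$$O(J^2)+\sum_{k:\,n_k\ge2}2Jn_k\big(2\Gamma+O(\mathcal E(n_k))\big)\le2\Gamma T+O\big(\gamma\ell\log^4T+\sqrt{T\ell\log T}\big).$$
By Azuma's inequality, passing to the realized rewards adds $O(\sqrt{T\ell})$ with probability at least $1-\delta/2$.

One draw from an output policy needs one draw from its baseline. Chaining the epochs therefore increases the cost of a draw by a factor of at most $J$. ∎

## Appendix B. Proofs for Section 3

*Proof of Theorem 1.* Let $\mathcal Z\subseteq[-1,1]^{\mathcal A}$ be the set of vectors that satisfy (2). It is compact and convex, and it contains $0$. Substitute $y^{a,o}=q(a)z^{a,o}$. The triples $(p,q,y)$ with $y^{a,o}\in q(a)\mathcal Z$ form a compact convex set, also under the constraint $q=p$. Over this set we minimize the maximum, over pairs $(M,c)$, of
$$f^M(c)-f^M(p)-4\gamma\sum_{a,o}M(o\mid a)\,y^{a,o}(c).\tag{6}$$

Expression (6) is affine in $(p,y)$. By the minimax theorem, it suffices to bound its expectation under an arbitrary finitely supported prior on $(M,c)$, choosing $(p,q,z)$ after the prior. It is also affine in $M$, and $\mathcal M$ is convex. So we may assume that $c\sim\mu$ and $M=M_c$, for some models $M_c\in\mathcal M$.

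Let $\bar M=\sum_c\mu(c)M_c$. Let $v=v^{a,o}$ be the posterior of $c$ after action $a$ yields $o$, with $v=\omega$ if this has probability zero. Set
$$z^{a,o}=\frac{v-\omega}{v+\omega},\qquad\chi=\sum_c\frac{(v(c)-\omega(c))^2}{v(c)+\omega(c)},$$
where $0/0=0$. We have $\langle v+\omega,z\rangle=0$ and $\langle v-\omega,z\rangle=\chi$. Hence $\langle\omega,z\rangle=-\chi/2$. Together with $\langle\omega,z^2\rangle\le\chi$, this gives (2). Also $\langle v,z\rangle=\chi/2\ge D_{\rm H}^2(v,\omega)$.

Let $P_a$ be the joint law of $(c,o)$ under action $a$. Averaging the last inequality over $o$ gives
$$\mathbb E_{P_a}z^{a,o}(c)\ge D_{\rm H}^2\big(P_a,\omega\otimes\bar M(a)\big).$$
By the triangle inequality and data processing,
$$D_{\rm H}\big(P_a,\mu\otimes\bar M(a)\big)\le D_{\rm H}\big(P_a,\omega\otimes\bar M(a)\big)+D_{\rm H}(\omega,\mu)\le2D_{\rm H}\big(P_a,\omega\otimes\bar M(a)\big).$$
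The square of the left side equals $\mathbb E_{c\sim\mu}D_{\rm H}^2(M_c(a),\bar M(a))$. So the expectation of (6) is at most
$$\mathbb E_{c\sim\mu}\Big[f^{M_c}(c)-f^{M_c}(p)-\gamma\,\mathbb E_{a\sim q}D_{\rm H}^2\big(M_c(a),\bar M(a)\big)\Big].$$
Choose the pair $(p,q)$ that attains the minimum for $\bar M$ in the definition of $\mathsf{pdec}_\gamma$, or of $\mathsf{rdec}_\gamma$ in the on-policy case. ∎

## Appendix C. Proofs for Section 4

Write $\Phi(S)=\mathbb E_Z\max_\pi\{S(\pi)+Z(\pi)\}$ and $\theta(\pi)=\Pr_{\mathcal P}[\pi(x)\in A]$. We first establish two properties of the perturbation.

**Lemma 1 (stability on average).** *We have $\Phi(0)\le\eta^{-1}\log N$. For every score $S$ and every $\pi\in\Pi$,*
$$S(\pi)\le\Phi(S)+\tfrac12\kappa n\,\theta(\pi),\qquad\mathbb E_{\mathcal P}\sum_{a\in A}\big(\Lambda(a)-2L\eta\,w(a)\big)\le\frac{4L\log N}{\kappa n}.$$

*Proof.* The numbers of points of weight $\pm u$ that agree with $\pi$ are independent Poisson variables with means $\theta(\pi)\nu_u^\pm$. Therefore
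$$\log\mathbb Ee^{\eta Z(\pi)}=\theta(\pi)\sum_u\nu_u^+\big[(e^{\eta u}-1)+e^{\eta u}(e^{-\eta u}-1)\big]=0.$$
Jensen's inequality gives $\Phi(0)\le\eta^{-1}\log\sum_\pi\mathbb Ee^{\eta Z(\pi)}=\eta^{-1}\log N$.

Since $e^{\eta u}-1\le2\eta u$,
$$-\mathbb EZ(\pi)=\theta(\pi)\sum_u\frac\nu u(e^{\eta u}-1)\le2L\eta\nu\,\theta(\pi)=\tfrac12\kappa n\,\theta(\pi).$$
The bound on $S(\pi)$ follows from $\Phi(S)\ge S(\pi)+\mathbb EZ(\pi)$.

For the last bound, let $\pi_Z$ be the first maximizer of $S+Z$. We compute $\mathbb EZ(\pi_Z)$ by Mecke's formula (Lemma 4). Adding a point $(x,a,\pm u)$ shifts $m_a$ by $\pm u$ and leaves the other $m_c$ at $x$ unchanged. After a positive point is added, the maximizer plays $a$ at $x$ whenever $\Delta_a>-u$. After a negative point is added, it does so only if $\Delta_a\ge u$. Thus
$$\mathbb EZ(\pi_Z)\ge\sum_u\frac\nu u\,\mathbb E_{\mathcal P}\sum_{a\in A}\Big(\Pr[\Delta_a>-u]-e^{\eta u}\Pr[\Delta_a\ge u]\Big).$$
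Since $\Pr[\Delta_a\ge u]\le w(a)$, the term in parentheses is at least $\Pr[|\Delta_a|<u]-2\eta u\,w(a)$. Summing over $u$,
$$\nu\,\mathbb E_{\mathcal P}\sum_{a\in A}\big(\Lambda(a)-2L\eta\,w(a)\big)\le\mathbb EZ(\pi_Z)\le\Phi(0)\le\frac{\log N}\eta .$$
Divide by $\nu$ and use $\eta\nu=\kappa n/(4L)$. ∎

**Lemma 2 (one update).** *Let $\|\xi\|_\infty\le\frac32$ and $S'(\pi)=S(\pi)+\xi(\pi(x))$. With $w$ and $\Lambda$ defined for $S$ and $x$,*
$$\Phi(S')-\Phi(S)\le\langle w,\xi\rangle+8\langle\Lambda,\xi^2\rangle+\frac1n.$$

*Proof.* Fix $Z$. Let $c$ maximize $m_c+\xi(c)$, and put $d=\xi(c)-\xi(\hat a)$. Then $0\le m_{\hat a}-m_c\le d\le3$, and the maximum increases by at most $\xi(\hat a)+d$.

Suppose $d>1/n$. Then $c\ne\hat a$, and both $|\Delta_c|$ and $|\Delta_{\hat a}|$ are at most $d$. One of these two actions has $|\xi|\ge d/2$, and some $u\in U$ satisfies $d<u\le2d$. Hence
$$\sum_a\xi(a)^2\sum_{u\in U}\frac{\mathbf 1\{|\Delta_a|<u\}}u\ge\frac{d^2}4\cdot\frac1{2d}=\frac d8 .$$
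So in every case $d$ is at most $1/n$ plus eight times the left side. Take expectations over $Z$. ∎

*Proof of Theorem 3.* Let $\mathbb E_t$ denote expectation given everything before $x_t$ arrives, including the rule $\phi_t$.

**Step 1: the two counters stay bounded.** Each $v_t^i$ has total mass at most one, so $(h_t^i)^2\le2\langle v_t^i,z_t^2\rangle$ by Cauchy–Schwarz. Using $e^r\le1+r+r^2$ for $|r|\le1$,
$$e^{h_t^i/16}\le1+\tfrac1{16}\big\langle v_t^i,\,z_t+\tfrac12z_t^2\big\rangle .$$
Multiply by $e^{H_t^i/16}$ and add over $i\in\{0,1\}$. By (2), the sum $e^{H_t^0/16}+e^{H_t^1/16}$ never increases. Therefore
$$H_{n+1}^0\le16\log2,\qquad H_{n+1}^1\le16\log2.\tag{7}$$

**Step 2: the potential stays small.** Let $w_t,\Lambda_t$ be the exact quantities (3) for $S_t$ and $x_t$. Their estimates are averages of $B$ independent variables in $[0,4n]$. By Hoeffding's inequality, with probability at least $1-\delta$ all $2Kn$ estimates are accurate to within $1/(Kn)$. On this event, exchanging exact and estimated values below costs $O(1/n)$ per round.

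Since $\kappa\le\frac12$, we have $\|\xi_t\|_\infty\le\frac32$ and
$$\xi_t(a)^2\le4z_t(a)^2\,\mathbf 1\{a\in A_t\setminus A_t'\}+2\kappa\,\mathbf 1\{a\in A_t\}.$$
On $A_t\setminus A_t'$ we have $32\hat\Lambda_t\le\hat w_t/8$. On $A_t'$ we have $2\hat w_t\le512\hat\Lambda_t$. Lemma 2 therefore gives
$$\Phi(S_{t+1})-\Phi(S_t)\le h_t^1+\kappa\sum_{a\in A_t}\big(528\Lambda_t(a)-\tfrac12w_t(a)\big)+O(1/n).$$
We can instead apply Lemma 2 to $\xi_t-\kappa e_t$ and use $\|\kappa e_t\|_\infty\le2\kappa$. This gives the same inequality with the sum replaced by $2$. Thus
$$\Phi(S_{t+1})-\Phi(S_t)\le h_t^1+\kappa Y_t+O(1/n),\qquad Y_t=\min\Big\{2,\ \sum_{a\in A_t}\big(528\Lambda_t(a)-\tfrac12w_t(a)\big)\Big\}.$$
Since $528\cdot2L\eta\le\frac12$, Lemma 1 gives $\mathbb E_tY_t\le2112L\log N/(\kappa n)$. Also $Y_t\in[-\frac12,2]$. Sum over $t$, and use Azuma's inequality, (7) and the bound on $\Phi(0)$. With probability at least $1-2\delta$,
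$$\Phi(S_{n+1})\le O\big(L\log N+\kappa\sqrt{n\log(1/\delta)}\big).\tag{8}$$

**Step 3: the comparator.** Let $X_t=z_t(\pi(x_t))\,\mathbf 1\{\pi(x_t)\in A_t\setminus A_t'\}$. Then
$$S_{n+1}(\pi)=\sum_t\big(X_t+\tfrac14X_t^2\big)+\kappa\sum_te_t(\pi(x_t)).$$
Apply Lemma 3 to the first sum and Azuma's inequality to the second. Bound $S_{n+1}(\pi)$ by Lemma 1 and (8). With probability at least $1-4\delta$,
$$\sum_t\mathbb E_tX_t+\kappa\sum_t\mathbb E_t\,e_t(\pi(x_t))\le\tfrac12\kappa n\,\theta(\pi)+O\big(L\log(N/\delta)+\kappa\sqrt{n\log(1/\delta)}\big).\tag{9}$$
Averaging $\mathbb E_t$ over $t$ amounts to applying a uniformly random rule to a fresh triple. Hence
$$\frac1n\sum_t\mathbb E_t\,e_t(\pi(x_t))=2\Pr[\pi(x)\in A']-\tfrac12\theta(\pi).$$
The lists $A_t$ and $A_t'$ are fixed before $a_t$ is drawn. So (1), with $M=M_{x_t}$ and $c=\pi(x_t)$, shows that $\frac\gamma n\sum_t\mathbb E_tX_t$ is at least the left side of (4). Multiplying (9) by $\gamma/n$ and using $\gamma\kappa=\lambda$ proves (4).

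**Step 4: the baseline.** We have $z_t(b_t)+\frac14z_t(b_t)^2\le h_t^0$. By Lemma 3 and (7), with probability at least $1-\delta$,
$$\sum_t\mathbb E_tz_t(b_t)\le16\log2+4\log(1/\delta).$$
Now (1) with $c=b_t$ gives (5). ∎

*Proof of Theorem 2.* The argument applies to any baseline and any $2\le n\le T$. Apply Theorem 3 to $\pi^\star$ in each stage, conditionally on the earlier stages. All the conclusions hold together with probability at least $1-\delta/2$.

Unroll a fresh context, and define
$$\widetilde V(\pi)=\mathbb Ef_x\big(p_{\sigma(\pi(x))}\big),\qquad\theta_j=\Pr[\pi^\star(x)\in A_j],\qquad\lambda_{J+1}=1 .$$
The sets $A_j\setminus A_{j+1}$, together with $A_{J+1}$, partition $\mathcal A$. On $A_{J+1}$ we bound the difference of rewards by one. Since $2\lambda_j=\lambda_{j+1}$, inequality (4) gives
$$V^\star-\widetilde V(\pi^\star)\le\Gamma+\sum_{j=1}^J\big(\lambda_j\theta_j-\lambda_{j+1}\theta_{j+1}+\mathrm{err}_j\big)+\theta_{J+1}=\Gamma+\lambda_1+\sum_{j=1}^J\mathrm{err}_j .$$
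Here $\lambda_1\le1/T$ and $\sum_{j\le J}\lambda_j\le1$. So the right side is $\Gamma+O(\gamma\ell\log^2T/n+\sqrt{\ell/n})$.

In Phase II, the score of a fixed $\pi$ is a sum of independent $[0,1]$-valued variables with total mean $n\widetilde V(\pi)\le n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every score is within $O(\sqrt{n\ell}+\ell)$ of its mean. Since $V(\pi^{\rm out})=\widetilde V(\hat\pi)$,
$$V^\star-V(\pi^{\rm out})\le\Gamma+O\big(\gamma\ell\log^2T/n+\sqrt{\ell/n}\big).$$
Substituting $n=\lfloor T/(2J)\rfloor$ gives the stated bound.

It remains to count operations. The copies of $Z$ are stored as explicit scores, so applying a rule takes $BK$ ERM calls and one solver call, and does not invoke earlier stages. A draw from $\mathcal P$ takes one unlabeled context, one baseline action and at most $J$ applications of rules. A copy of $Z$ takes $O(Kn^3)$ such draws in expectation, and there are $JnB$ copies. The total cost is polynomial. ∎

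## Appendix D. Lower bound

The hard instance has $N$ policies whose recommendations are independent, and one of them is optimal at every context.

**Theorem 5.** *Let $\gamma\ge1$, $\beta\in(0,1]$ and $\ell_0=16+8\log(12K\gamma/\beta)$, and suppose $\log N\ge2\ell_0$. In each case below there are a finitely supported $\rho$ and a class of at most $N$ policies for which the claim holds, even for algorithms that know $\rho$.*

*(a) If $\mathsf{pdec}_\gamma\ge\beta$, then any algorithm whose output has expected suboptimality at most $\beta/16$ in every environment needs*
$$T\ge\frac{\gamma\log N}{8\beta\ell_0}.$$

*(b) If $\mathsf{rdec}_\gamma\ge\beta$, then for every $T$ and every algorithm, some environment has*
$$\mathbb E\,\mathrm{Reg}_T\ge\min\Big\{\frac{\beta T}8,\ \frac{\gamma\log N}{32\,\ell_0}\Big\}.$$

An $(\varepsilon,\delta)$-learner with $\delta\le\varepsilon$ has expected suboptimality at most $2\varepsilon$. So part (a), with $\beta=32\varepsilon$ and $\gamma=\gamma(32\varepsilon)$, gives the bound in Section 1.1. Part (b) matches the DEC terms of Theorem 4 at the scale where $T\,\mathsf{rdec}_\gamma=\gamma\log N$.

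*Proof.* **Step 1: a hard prior.** Let $\bar M$ attain the DEC. By the minimax theorem and Carathéodory's theorem in $\mathbb R^{2K}$, there are $k\le2K+1$ models $M_1,\dots,M_k\in\mathcal M$ and a distribution $\mu$ on $[k]$ with
$$\sum_i\mu_i\Big[\mathrm{gap}_i(a')-\gamma D_{\rm H}^2\big(M_i(a),\bar M(a)\big)\Big]\ge\beta,\qquad\text{where }\ \mathrm{gap}_i(a')=\max_cf^{M_i}(c)-f^{M_i}(a').$$
This holds for all pairs $a,a'$ in case (a), and for all $a=a'$ in case (b). Mix $\mu$ with the uniform distribution, giving the latter weight $\beta/(4\gamma)$. Each bracket is at least $-\gamma$, so the left side remains at least $\beta/2$. Now $\mu_i\ge\beta/(12K\gamma)$ for all $i$.

Let $M_0=\sum_i\mu_iM_i$ and $\mathrm{kl}_i(a)=\mathrm{KL}(M_i(a)\,\|\,M_0(a))$. Then $\mathrm{kl}_i(a)\le\log(1/\mu_i)\le\ell_0$. By convexity and the triangle inequality, at every action,
$$\sum_i\mu_iD_{\rm H}^2(M_i,M_0)\le\sum_{i,i'}\mu_i\mu_{i'}D_{\rm H}^2(M_i,M_{i'})\le4\sum_i\mu_iD_{\rm H}^2(M_i,\bar M).$$
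Write $\overline{\mathrm{gap}}$ and $\overline{\mathrm{kl}}$ for the averages under $\mu$, and put $\gamma_0=\gamma/\ell_0$. Lemma 5 gives
$$\overline{\mathrm{gap}}(a')\ge\beta/2+\gamma_0\,\overline{\mathrm{kl}}(a)\tag{10}$$
for the same pairs $a,a'$ as before.

**Step 2: the instance.** In case (b), let $\alpha=1$. In case (a), let $\alpha=\beta/(2\min_a\overline{\mathrm{gap}}(a))\le1$, so that by (10), for all $a$,
$$\alpha\,\overline{\mathrm{gap}}(a)\ge\beta/2,\qquad\alpha\,\overline{\mathrm{kl}}(a)\le\beta/(2\gamma_0).\tag{11}$$
With probability $\alpha$, the context is a vector $x\in[k]^N$ with independent coordinates drawn from $\mu$. Otherwise it is the zero vector.

Policy $\pi_j$ plays an optimal action of $M_{x(j)}$. Environment $j\in[N]$ uses the model $M_{x(j)}$ at $x$, so $\pi_j$ is optimal at every context. A reference environment uses $M_0$ everywhere; write $\mathbb E_0$ for its expectation. The symbols $\mathbb E$ and $\Pr$ refer to a uniformly random environment $j\in[N]$.

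Let $W_{j,t}$ be the likelihood ratio of environment $j$ to the reference after $t$ rounds. Let $\tau_j$ be the first $t$ with $W_{j,t}>\sqrt N$.

**Step 3: before $\tau_j$, actions are nearly independent of coordinate $j$.** Let $\psi_i:\mathcal A\to[0,1]$ for $i\in[k]$, let $\psi_0=0$, and put $\bar\psi=\sum_i\mu_i\psi_i$. We claim that for every $t$,
$$\Big|\mathbb E\Big[\mathbf 1\{\tau_j\ge t\}\big(\psi_{x_t(j)}(a_t)-\mathbf 1\{x_t\ne0\}\bar\psi(a_t)\big)\Big]\Big|\le\zeta:=\frac{\sqrt K}{N^{1/4}}\le\frac\beta{16\gamma}.\tag{12}$$
The last inequality follows from $\log N\ge2\ell_0$.

Put $c_j=\frac1NW_{j,t-1}\mathbf 1\{\tau_j\ge t\}$. These weights are determined before round $t$, and they satisfy $c_j\le N^{-1/2}$ and $\mathbb E_0\sum_jc_j\le1$. Given the past, the pair $(x_t,a_t)$ has the same law in all environments. So the expectation in (12) equals $\mathbb E_0F(a_t)$, where
$$F(a)=\sum_jc_j\big(\psi_{x_t(j)}(a)-\mathbf 1\{x_t\ne0\}\bar\psi(a)\big).$$
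For fixed $a$, the summands vanish if $x_t=0$. Given the past and $x_t\ne0$, they are independent and centered. Hence $\mathbb E_0F(a)^2\le\mathbb E_0\sum_jc_j^2\le N^{-1/2}$. The claim follows from $\mathbb E_0|F(a_t)|\le(\sum_a\mathbb E_0F(a)^2)^{1/2}$.

**Step 4: reaching $\tau_j$ requires information.** Let $P=\Pr[\tau_j\le T]$ and
$$I=\mathbb E\sum_{t\le T}\mathbf 1\{\tau_j\ge t\}\,\mathrm{kl}_{x_t(j)}(a_t)=\mathbb E\log W_{j,\min(\tau_j,T)},$$
where $\mathrm{kl}_0=0$. On the event $\tau_j\le T$, the logarithm exceeds $\frac12\log N$. Its negative part has expectation at most one, by a change of measure and the bound $r\log(1/r)\le1$. Thus
$$I\ge\tfrac12P\log N-1.\tag{13}$$

**Step 5: part (a).** Treat the action of the output policy on a fresh context as round $T+1$. By (11) and (12) with $\psi=\mathrm{gap}$, the expected suboptimality is at least $(1-P)\beta/2-\beta/16$. It is at most $\beta/16$ by assumption, so $P\ge\frac34$. Then (13) gives $I\ge\frac18\log N$.

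On the other hand, (11) and (12) with $\psi=\mathrm{kl}/\ell_0$ give
$$I\le T\Big(\frac\beta{2\gamma_0}+\ell_0\zeta\Big)\le\frac{T\beta}{\gamma_0}.$$
Comparing the two bounds proves (a).

**Step 6: part (b).** The gaps are nonnegative, so we may discard the rounds after $\tau_j$. Apply (12) to $\mathrm{gap}$, then (10), then (12) to $\mathrm{kl}/\ell_0$:
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac12\beta T(1-P)+\gamma_0I-(1+\gamma)\zeta T\ge\tfrac12\beta T(1-P)+\gamma_0I-\tfrac18\beta T .$$
Suppose first that $\beta T\le\frac12\gamma_0\log N$. If $P\le\frac12$, the right side is at least $\beta T/8$, because $I\ge0$. If $P>\frac12$, then (13) gives $\gamma_0I\ge\frac18\gamma_0\log N\ge\beta T/4$, with the same conclusion.

For larger $T$, apply this to the first $\lfloor\gamma_0\log N/(2\beta)\rfloor$ rounds. Since $\log N\ge2\ell_0$, their number is at least $\gamma_0\log N/(4\beta)$. ∎

## Appendix E. Technical lemmas

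**Lemma 3.** *Let $X_1,\dots,X_n\in[-1,1]$ be adapted to a filtration, and let $\mathbb E_t$ condition on the past before $X_t$. With probability at least $1-\delta$,*
$$\sum_t\mathbb E_tX_t\le\sum_t\big(X_t+\tfrac14X_t^2\big)+4\log(1/\delta).$$

*Proof.* For $|r|\le\frac12$ we have $e^{-r-r^2}\le1-r$. Taking $r=X_t/4$ gives $\mathbb E_t\exp(-X_t/4-X_t^2/16)\le\exp(-\mathbb E_tX_t/4)$. Hence $\exp\big(\frac14\sum_t(\mathbb E_tX_t-X_t-\frac14X_t^2)\big)$ has expectation at most one. Apply Markov's inequality. ∎

**Lemma 4 (Mecke's formula; Last and Penrose, 2017, Theorem 4.1).** *Let $\Xi$ be a Poisson process with finite intensity measure $\mathsf m$. For every nonnegative measurable $F$,*
$$\mathbb E\sum_{y\in\Xi}F(y,\Xi)=\int\mathbb EF(y,\Xi+\delta_y)\,\mathsf m(dy).$$

**Lemma 5 (Birgé and Massart, 1998, Lemma 5).** *If $P$ and $Q$ are distributions with $dP/dQ\le C$, then*
$$\mathrm{KL}(P\,\|\,Q)\le2(2+\log C)\,D_{\rm H}^2(P,Q).$$
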